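\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\ee}{\mathbf{e}}

\title{Optimal Temperature Control for Langevin Diffusions\\ on General Landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We strengthen the verification theorem of Gao, Xu and Zhou for entropy-regularized temperature control of Langevin diffusions. For every nonnegative $C^1$ objective $f$ and every discount rate, with no growth condition, we prove that the value function solves the HJB equation pointwise. An optimal control exists exactly when the associated feedback diffusion does not explode. The lowest temperature may be zero if the gradient of $f$ is locally Lipschitz. Under a one-sided condition on the gradient or on the Laplacian of $f$, we then identify the value function within an explicit growth class, which is polynomial from below and exponential from above. Counterexamples show that both sides of this class and the growth thresholds on $f$ are sharp. In particular, verification among polynomially growing solutions fails for $f(x)=\sin^2(\varepsilon x^2)$, whatever the discount rate and $\varepsilon>0$.
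\end{abstract}

\section{Introduction}

Suppose that one searches for the global minimum of a non-convex function $f:\R^d\to[0,\infty)$ by adding Brownian noise to its gradient flow. The intensity of the noise, or \emph{temperature}, should be high near poor local minima and low near good ones. Gao, Xu and Zhou \cite{GXZ} obtain such a rule from a discounted stochastic control problem. They randomize the temperature over an interval $[a,1]$ and reward its entropy, as in the exploratory framework of \cite{WZZ}. Their main result is a \emph{verification theorem}: if $a>0$, the gradient $f_x$ is bounded, and the Hamilton--Jacobi--Bellman (HJB) equation has a $C^2$ solution of polynomial growth, then this solution is the value function and yields an optimal truncated exponential law.

The bound on $f_x$ excludes even quadratic objectives, and later work has relaxed it in part. Tang, Zhang and Zhou \cite{TZZ} prove existence, regularity and uniqueness of subquadratic solutions for uniformly elliptic exploratory equations with sublinear drift. Tran, Wang and Zhang \cite{TWZ} treat viscosity solutions of possibly degenerate equations with linearly growing coefficients and a large discount rate $\rho$. Wang and Zhou \cite[Theorem 2.1]{WZ} characterize the value function as the unique classical solution of growth order $p$. Applied to temperature control, their theorem requires $a>0$, $|f_x|\le B(1+|x|^2)^{1/2}$ and $\rho>pB$. Gu, Guo and Zhang \cite{GGZ} prove regularity and optimality, with $a>0$, for a particular singular dissipative energy whose gradient grows linearly. Numerical methods are developed in \cite{WLWZ}.

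The purpose of this paper is to determine how far the verification theorem extends. We first show that the value function solves the HJB equation for \emph{every} nonnegative $C^1$ function $f$ and every $\rho>0$, however fast $f_x$ grows or oscillates. Its feedback law is the only candidate for an optimal control, and is optimal exactly when it causes no explosion. We may also take $a=0$ if $f_x$ is locally Lipschitz, although the equation is then not uniformly elliptic.

We next ask which solution is the value function. We impose a one-sided condition on $f$ that admits, for example, dissipative polynomials, the Rosenbrock function and all $C^2$ functions with bounded Hessian. Then a solution $v$ is the value function if and only if
\[
-C(1+|x|^2+f)^k\le v\le Ce^{\theta f+\gamma|x|}
\]
for some $C$ and $k$, where $\theta,\gamma>0$ are any numbers with $\gamma^2<4\rho\theta(1-a\theta)$. If $a=0$ and $f$ is coercive, no upper bound is needed.

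Some condition on $f$ is unavoidable in this second result. Heating the upward slopes of an oscillating landscape and cooling the downward ones produces a net drift, an effect described by B\"uttiker \cite{But} and Landauer \cite{Lan}. We show that it creates spurious polynomially growing solutions when $f_x$ grows linearly, and that it can destroy all optimal controls when $f_x$ grows slightly faster. We also show that both sides of the above class are sharp, and that for $a=0$ a H\"older continuous gradient does not even ensure a continuous value function.

Unlike the general theories in \cite{TZZ,TWZ,WZ}, our arguments are specific to temperature control: they use the facts that the drift is a gradient and the noise is isotropic. We borrow the $L^p$ Liouville argument of Yau \cite{Yau}, the reflection coupling of Lindvall and Rogers \cite{LR}, the doubling method of Ishii and Lions \cite{IL}, and Lyapunov functions as in \cite{Kha}.

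Section~\ref{sec:problem} sets up the control problem. Section~\ref{sec:control} states and proves the two main theorems, and Section~\ref{sec:examples} gives the counterexamples. Section~\ref{sec:conclusion} concludes.

\section{Problem Background and Formulation}\label{sec:problem}

\subsection{Langevin diffusions with randomized temperature}

Fix $\rho>0$, $\lambda>0$ and $U=[a,1]$ with $0\le a<1$. Our standing hypothesis is
\begin{equation}\label{standing}
f\in C^1(\R^d),\qquad f\ge0,\qquad f_x\text{ is locally Lipschitz if }a=0.
\end{equation}
We write $B_r(x)$ for an open ball, $B_r=B_r(0)$ and $\langle x\rangle=(1+|x|^2)^{1/2}$. Positive constants $c,C$ may change from line to line. The generator at temperature $\beta$ is
\[
L_\beta v:=\beta\Delta v-f_x\cdot v_x .
\]
For $\mu$ in the set $\mathcal P(U)$ of probability densities on $U$, let
\[
\beta(\mu):=\int_Uu\mu(u)\,du,\qquad \cE(\mu):=\lambda\int_U\mu(u)\ln\mu(u)\,du .
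\]

\begin{definition}
An \emph{admissible control} $\pi\in\mathcal A(x)$ consists of a filtered probability space with a Brownian motion $W$, a progressively measurable $\mathcal P(U)$-valued process $\pi$, and a continuous adapted process $X$ such that, for all $t\ge0$,
\begin{equation}\label{state}
dX(t)=-f_x(X(t))\,dt+\sqrt{2\beta(\pi(t))}\,dW(t),\qquad X(0)=x .
\end{equation}
\end{definition}

With running cost $\ell(t):=f(X(t))+\cE(\pi(t))$, the problem is
\[
V_\lambda(x):=\inf_{\pi\in\mathcal A(x)}J(x,\pi),\qquad
J(x,\pi):=\E\int_0^\infty e^{-\rho t}\ell(t)\,dt .
\]

\begin{remark}[Admissibility]
Controls that cause explosion are not admissible. If $f_x$ is locally Lipschitz, then $(\pi,W)$ determines $X$, and our definition agrees with that of \cite{GXZ}. For merely continuous $f_x$, that paper also requires uniqueness in law for \eqref{state}. We do not need this restriction.
\end{remark}

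\subsection{The entropy-regularized Hamiltonian}

For $z\in\R$ define
\[
H(z):=-\lambda\ln\int_a^1e^{-uz/\lambda}\,du,\qquad
\mu_z(u):=e^{(H(z)-uz)/\lambda},\quad u\in U.
\]
Thus $\mu_z$ is a truncated exponential density. With $\KL$ denoting relative entropy,
\begin{equation}\label{gibbs}
\beta(\mu)z+\cE(\mu)-H(z)=\lambda\KL(\mu\,|\,\mu_z)\ge0 .
\end{equation}
In particular $\cE\ge H(0)\ge0$, and so $V_\lambda\ge0$. The function $H$ is smooth and strictly concave, and $H'(z)=\beta(\mu_z)$ decreases from $1$ to $a$. Moreover, for some $c_0>0$,
\begin{equation}\label{Hbounds}
H(z)\ge\lambda\ln(z/\lambda)\quad(z>0),\qquad
H'(z)\ge\frac{c_0}{1+z^+}\quad(z\in\R).
\end{equation}
The first bound follows by extending the integral to $(0,\infty)$. The second is clear if $a>0$, and follows from $\lim_{z\to\infty}zH'(z)=\lambda$ if $a=0$. Hence $H$ has a smooth increasing inverse $G:\R\to\R$.

\section{Optimal Temperature Control}\label{sec:control}

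\subsection{The HJB equation and its feedback law}

The HJB equation of \cite{GXZ} reads
\begin{equation}\label{HJB}
\rho v+f_x\cdot v_x-f=H(\Delta v)\qquad\text{in }\R^d .
\end{equation}
Let $\cD$ be the space of $C^1$ functions whose distributional Laplacian is continuous. By a \emph{solution} we mean a function in $\cD$ that satisfies \eqref{HJB} everywhere. This is the natural class when $f$ is only $C^1$. As in \cite{GGZ}, one can invert $H$ and write $\Delta v=G(\rho v+f_x\cdot v_x-f)$. Schauder estimates then show that solutions are $C^2$ if $f_x$ is locally H\"older, and smooth if $f$ is smooth.

A solution $v$ induces the feedback control and state equation
\begin{equation}\label{feedback}
\pi^*(t)=\mu_{\Delta v(X^*(t))},\qquad
dX^*=-f_x(X^*)\,dt+\sqrt{2H'(\Delta v(X^*))}\,dW,\quad X^*(0)=x .
\end{equation}
The coefficients are continuous and the diffusion coefficient is positive. So \eqref{feedback} has a weak solution up to an explosion time, unique in law \cite[Chapters 7 and 10]{SV}.

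If $v\in\cD$, its mollifications converge locally uniformly together with their gradients and Laplacians. It\^o's formula along \eqref{state} involves no other derivatives, so it holds for $v$. Let
\[
\tau_n:=n\wedge\inf\{t\ge0:|X(t)|\ge n\},\qquad n>|x|.
\]
For a solution $v$, It\^o's formula and \eqref{gibbs} give
\begin{equation}\label{ito}
\E\Big[\int_0^{\tau_n}e^{-\rho t}\ell(t)\,dt+e^{-\rho\tau_n}v(X(\tau_n))\Big]
=v(x)+\lambda\E\int_0^{\tau_n}e^{-\rho t}\KL\big(\pi(t)\,|\,\mu_{\Delta v(X(t))}\big)\,dt .
\end{equation}
This also holds for controls that are defined only up to explosion.

\subsection{Admissibility and optimality}

Our first result uses nothing beyond \eqref{standing}.

\begin{theorem}\label{thm:general}
\begin{itemize}
\item[(i)] $V_\lambda$ is finite and is a solution of \eqref{HJB}.
\item[(ii)] An optimal control in $\mathcal A(x)$ exists if and only if \eqref{feedback}, with $v=V_\lambda$, does not explode. In that case $\pi^*$ is the optimal control, unique in law.
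\item[(iii)] If $x\cdot f_x\ge-C(1+|x|^2)$, then there is no explosion, and $V_\lambda$ is the smallest nonnegative solution of \eqref{HJB}.
\end{itemize}
\end{theorem}

To recognize $V_\lambda$ by its growth we use a condition at infinity.

\begin{assumption}\label{ass}
At least one of the following holds as $|x|\to\infty$.
\begin{itemize}
\item[(A)] $f$ has polynomial growth and $x\cdot f_x\ge-o(|x|^2)$.
\item[(B)] $f\in C^2$ and $\Delta f\le\delta|f_x|^2+o(|x|^2+f)$ for some $\delta\in[0,1)$.
\end{itemize}
\end{assumption}

Condition (A) covers the bounded gradients of \cite{GXZ} and all dissipative functions of polynomial growth. Condition (B) covers all $C^2$ functions with Laplacian bounded above, and rapidly growing ones such as $e^{|x|^2}$. It also covers the Rosenbrock function $(1-x_1)^2+100(x_2-x_1^2)^2$, for which $\Delta f\le C(1+|x|+\sqrt f)$. Set
\[
\Lambda(x):=1+|x|^2+f(x).
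\]

\begin{theorem}\label{thm:verification}
Let Assumption~\ref{ass} hold, and fix $\theta,\gamma>0$ with
\begin{equation}\label{ellipse}
\gamma^2<4\rho\theta(1-a\theta).
\end{equation}
A solution $v$ of \eqref{HJB} equals $V_\lambda$ if and only if, for some $C,k>0$,
\begin{equation}\label{class}
-C\Lambda(x)^k\le v(x)\le Ce^{\theta f(x)+\gamma|x|},\qquad x\in\R^d .
\end{equation}
If $a=0$ and $f(x)\to\infty$ as $|x|\to\infty$, the upper bound in \eqref{class} can be omitted. In all cases the control $\pi^*$ induced by $V_\lambda$ is admissible and optimal, and every $\pi\in\mathcal A(x)$ satisfies
\begin{equation}\label{gap}
J(x,\pi)=V_\lambda(x)+\lambda\E\int_0^\infty e^{-\rho t}
\KL\big(\pi(t)\,|\,\mu_{\Delta V_\lambda(X(t))}\big)\,dt .
\end{equation}
\end{theorem}

The proofs rest on the preliminary results of the next two subsections.

\subsection{Constant temperatures and dynamic programming}

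We start with weighted estimates in the manner of \cite{Yau}. They involve no derivative of $f$.

\begin{lemma}\label{lem:energy}
Let $p>1$, let $m\ge0$ be $C^1$, and let $\eta$ be Lipschitz. If $w\in\cD$ and $m$ or $\eta$ has compact support, then
\begin{equation}\label{energy}
\int\dv(mw_x)\,(w^+)^{p-1}\eta^2\,dx\le\frac1{p-1}\int m\,(w^+)^p|\eta_x|^2\,dx .
\end{equation}
The same holds on a ball $B$, with no support condition, if $w\in W^{2,q}(B)$ for some $q>d$ and $w=0$ on $\partial B$.
\end{lemma}

\begin{proof}
Let $\phi(s)=(s^++\varepsilon)^{p-1}-\varepsilon^{p-1}$. Integration by parts and Young's inequality give
\begin{align*}
\int\dv(mw_x)\phi(w)\eta^2
&=-\int_{\{w>0\}}m\big(\phi'(w)|w_x|^2\eta^2+2\phi(w)\eta\,w_x\cdot\eta_x\big)\\
&\le\int_{\{w>0\}}m\frac{\phi(w)^2}{\phi'(w)}|\eta_x|^2 .
\end{align*}
The last quotient is at most $(w+\varepsilon)^p/(p-1)$. Let $\varepsilon\to0$.
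\end{proof}

\begin{lemma}\label{lem:liouville}
Let $\beta>0$, and let $w\in\cD$ satisfy $L_\beta w\ge\rho w$. Suppose that
\[
I:=\int(w^+)^pe^{-f/\beta-2\kappa|x|}\,dx<\infty
\]
for some $p>1$ and $\kappa>0$ with $\beta\kappa^2<(p-1)\rho$. Then $w\le0$.
\end{lemma}

\begin{proof}
For $m=e^{-f/\beta}$ we have $\dv(mw_x)=mL_\beta w/\beta\ge\rho mw/\beta$. Take $\eta=e^{-\kappa|x|}(1-|x|/n)^+$ in \eqref{energy}, so that $|\eta_x|\le(\kappa+1/n)e^{-\kappa|x|}$. Letting $n\to\infty$ gives $\rho I/\beta\le\kappa^2I/(p-1)$. Hence $I=0$.
\end{proof}

\begin{proposition}\label{prop:constant}
Every constant control $\pi\equiv\mu$ with $\cE(\mu)<\infty$ is admissible, and its cost is locally bounded in $x$. In particular, $V_\lambda$ is locally bounded.
\end{proposition}

\begin{proof}
Let $\beta=\beta(\mu)$, let $\sigma_n$ be the exit time of the state from $B_n$, and let $\zeta=\lim\sigma_n$. For continuous $g$, the problem $\rho w_n-L_\beta w_n=g$ in $B_n$, $w_n=0$ on $\partial B_n$, has a solution in $W^{2,q}(B_n)$ for all $q<\infty$ \cite[Theorem 9.15]{GT}. By It\^o's formula,
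\[
w_n(x)=\E\int_0^{\sigma_n}e^{-\rho t}g(X(t))\,dt .
\]

For $g=\rho$, the functions $1-w_n$ decrease to $h(x):=\E e^{-\rho\zeta}$. By interior estimates \cite[Theorem 9.11]{GT}, $h\in\cD$ and $L_\beta h=\rho h$. Since $0\le h\le1$, Lemma~\ref{lem:liouville} gives $h=0$. So there is no explosion.

For $g=f$, apply \eqref{energy} on $B_n$ with $p=2$, $m=e^{-f/\beta}$ and $\eta=e^{-\kappa|x|}$, where $\kappa^2=\rho/2$. This gives $\frac\rho2\int mw_n^2\eta^2\le\int mfw_n\eta^2$. Therefore
\[
\int_{B_n}mw_n^2\eta^2\le\frac4{\rho^2}\int_{\R^d}f^2e^{-f/\beta}\eta^2<\infty,
\]
because $s^2e^{-s/\beta}$ is bounded on $[0,\infty)$. The local maximum principle \cite[Theorem 9.20]{GT} now bounds $w_n$ on each compact set, uniformly in large $n$. Finally, $J(x,\mu)=\lim_nw_n(x)+\cE(\mu)/\rho$.
\end{proof}

Next we recall the dynamic programming principle. Let $\sigma$ be the minimum of a positive constant and the exit time of $X$ from a ball containing $x$, and put
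\[
J_\sigma(x,\pi):=\E\Big[\int_0^\sigma e^{-\rho t}\ell(t)\,dt+e^{-\rho\sigma}V_\lambda(X(\sigma))\Big].
\]
Then $V_\lambda$ is universally measurable and
\begin{equation}\label{DPP}
V_\lambda(x)\le J_\sigma(x,\pi)\le J(x,\pi)\quad\text{for all }\pi\in\mathcal A(x);
\qquad\text{hence }V_\lambda(x)=\inf_\pi J_\sigma(x,\pi).
\end{equation}
This holds for any family of path laws that has an analytic graph and is stable under conditioning and concatenation, and any nonnegative Borel cost \cite[Sections 2 and 3]{ET}. No growth condition is involved.

To place our problem in that setting, replace $\pi(t)$ by the density $\mu_z$ with the same mean. By \eqref{gibbs} this does not increase $\ell(t)$, and it makes the cost a Borel functional of the continuous path $(X,A)$, where $A(t)=\int_0^t\beta(\pi(s))\,ds$. The admissible laws are those for which $(X,A)(0)=(x,0)$, $A$ is absolutely continuous with $A'\in(a,1)$ a.e., and both $M=X-x+\int_0^\cdot f_x(X)\,ds$ and $MM^\top-2AI$ are martingales. These conditions define a Borel graph and are preserved by conditioning and concatenation \cite[Theorems 1.2.10 and 6.1.2]{SV}.

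\subsection{Regularity of the value function}

\begin{proposition}\label{prop:continuity}
$V_\lambda$ is continuous.
\end{proposition}

\begin{proof}
\emph{Case $a>0$.} Fix $x_0$ and let $K\ge1$ bound $|f_x|$ on $B_1(x_0)$. Let $B=B_r(x_0)$ with $r\le a/(2K)$. Define $h$ to be $V_\lambda$ on $\partial B$ and the Poisson integral of these values in $B$.

Take $x\in B$ and $\pi\in\mathcal A(x)$. Let $\tau$ be the exit time from $B$ and $\sigma=\tau\wedge r$. Before $\tau$ the drift of $|X-x_0|^2$ is at least $2da-2Kr\ge a$. Thus $\E\tau\le r^2/a$ and $\PP(\sigma<\tau)\le r/a$. The Girsanov density $Z$ that removes the drift of $X$ on $[0,\sigma]$ satisfies $\E Z^2\le e^{K^2r/(2a)}$, so $\E|Z-1|\le C\sqrt r$.

Since the noise is isotropic, $\E[Zh(X(\sigma))]=h(x)$. For continuous boundary values this is It\^o's formula. It extends to bounded universally measurable ones because both sides are integrals of the boundary values against probability measures. Hence, uniformly in $\pi$,
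\[
\E\big[e^{-\rho\sigma}V_\lambda(X(\sigma))\big]=h(x)+O(\sqrt r).
\]
The running cost on $[0,\sigma]$ is nonnegative, and is $O(r)$ for the uniform density. By \eqref{DPP}, $|V_\lambda-h|\le C\sqrt r$ in $B$. As $h$ is continuous at $x_0$ and $r$ is arbitrary, so is $V_\lambda$.

\emph{Case $a=0$.} Let $x,y\in B_R$ with $0<r:=|x-y|<\min\{1,1/\lambda\}$, and let $t\in(0,1)$. Take $\pi\in\mathcal A(y)$, with state $Y$, such that $J(y,\pi)\le V_\lambda(y)+1$. Write $\beta_s=\beta(\pi(s))$. Following \cite{LR}, solve
\[
dX=-f_x(X)\,ds+\sqrt{2\beta_s}\,(I-2\ee\ee^\top)\,dW,\qquad
\ee=\frac{X-Y}{|X-Y|},\qquad X(0)=x,
\]
up to the first time $\sigma$ at which $X=Y$, $|X-Y|=1$, $|Y|=R+1$ or $s=t$. The reflected noise is again a Brownian motion. If $X(\sigma)=Y(\sigma)$, continue with $X=Y$. On the complementary event $F$, continue with the uniform density. By Proposition~\ref{prop:constant} this defines an admissible control from $x$, and
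\begin{equation}\label{coupledcost}
V_\lambda(x)\le J(y,\pi)+Ct+C\,\PP(F).
\end{equation}

Let $K$ be a Lipschitz constant of $f_x$ on $B_{R+2}$. The noise in $X-Y$ is parallel to $\ee$, so for $s\le\sigma$,
\[
0\le e^{-Ks}|X(s)-Y(s)|\le r+M(s),\qquad
M(s):=-\int_0^{s\wedge\sigma}e^{-Ku}\sqrt{8\beta_u}\,\ee\cdot dW(u).
\]
We cover $F$ by four events.
\begin{itemize}
\item The event $|X(\sigma)-Y(\sigma)|=1$ has probability at most $e^Kr$.
\item The event $|Y(\sigma)|=R+1$ has probability at most $Ct$.
\item If $\sigma=t$ and $\int_0^t\beta_s\,ds\ge r$, then $M$ accumulates quadratic variation $8e^{-2K}r$ without falling below $-r$. By a time change to Brownian motion, this has probability at most $C\sqrt r$.
\item If $\int_0^t\beta_s\,ds<r$, then \eqref{gibbs} and \eqref{Hbounds} with $z=1/r$ give
\[
1+\int_0^t\cE(\pi(s))\,ds\ge\lambda t\ln\frac1{\lambda r}.
\]
The left side has mean at most $1+e^\rho J(y,\pi)\le C$, and Markov's inequality applies.
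\end{itemize}
Taking the infimum over $\pi$ in \eqref{coupledcost} and using symmetry, we obtain
\[
|V_\lambda(x)-V_\lambda(y)|\le C\Big(t+\sqrt r+\frac1{t\ln(1/(\lambda r))}\Big).
\]
Let $r\to0$ and then $t\to0$.
\end{proof}

A continuous function $v$ is a \emph{viscosity solution} of \eqref{HJB} if, for every $\phi\in C^2$, the inequality $\rho v+f_x\cdot\phi_x-f\le H(\Delta\phi)$ holds at local maxima of $v-\phi$, and the reverse inequality holds at local minima.

\begin{lemma}\label{lem:viscosity}
$V_\lambda$ is a viscosity solution of \eqref{HJB}.
\end{lemma}

\begin{proof}
Let $\phi$ touch $V_\lambda$ at $x$, and let $\sigma$ be the minimum of $t$ and the exit time from a small ball around $x$. If $\phi$ touches from above, use the constant control $\mu_z$ with $z=\Delta\phi(x)$. Then \eqref{DPP} gives
\[
0\le\E\int_0^\sigma e^{-\rho s}\big(f+\cE(\mu_z)+L_{\beta(\mu_z)}\phi-\rho\phi\big)(X(s))\,ds .
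\]
Divide by $t$ and let $t\to0$ to get the required inequality.

Suppose that $\phi$ touches from below and $f+H(\Delta\phi)-f_x\cdot\phi_x-\rho\phi\ge\varepsilon>0$ on the ball. By \eqref{gibbs}, every control satisfies
\[
J_\sigma(x,\pi)\ge V_\lambda(x)+\varepsilon\,\E\int_0^\sigma e^{-\rho s}\,ds .
\]
The coefficients of \eqref{state} are bounded on the ball, so the last expectation has a positive lower bound independent of $\pi$. This contradicts \eqref{DPP}.
\end{proof}

The next estimate is purely local. When $a=0$, the second bound in \eqref{Hbounds} takes the place of uniform ellipticity.

\begin{proposition}\label{prop:regularity}
Every viscosity solution $v$ of \eqref{HJB} belongs to $\cD$ and satisfies \eqref{HJB} everywhere.
\end{proposition}

\begin{proof}
Fix $R$. Let $\varpi$ be a bounded modulus of continuity of $v$ on $\overline B_{R+1}$. Let $K$ bound $|f_x|$ there and, if $a=0$, also its Lipschitz constant. Let $\omega=N\omega_0$, where $\omega_0(r)$ is either $\sqrt r$ or $2r-r^{5/4}$. Both are increasing and concave on $[0,2]$. We claim that for large $N$,
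\begin{equation}\label{doubling}
v(x)-v(y)-\omega(|x-y|)-|y-x_0|^2\le0,\qquad x_0\in B_R,\quad x,y\in\overline B_1(x_0).
\end{equation}

Otherwise, along a sequence $N\to\infty$, there is an $x_0$ for which the left side has a positive maximum at some $(x,y)$. Put $r=|x-y|>0$ and $\ee=(x-y)/r$. Then
\[
\omega(r)+|y-x_0|^2\le\varpi(r).
\]
Hence $r\to0$ and $|y-x_0|\to0$, and the maximum is interior for large $N$. Below, $\omega'$ and $\omega''$ are evaluated at $r$. Note that $|\omega''|\to\infty$ and $|\omega''|/\omega'\to\infty$.

The theorem on sums \cite[Theorem 3.2]{CIL} provides symmetric matrices $A,B$ such that $(\omega'\ee,A)$ is a limiting superjet of $v$ at $x$, $(\omega'\ee,B)$ is a limiting subjet of $v+|\cdot-x_0|^2$ at $y$, and, for all $\xi,\xi'$,
\begin{equation}\label{matrix}
A\xi\cdot\xi-B\xi'\cdot\xi'\le(Z+I)(\xi-\xi')\cdot(\xi-\xi'),\qquad
Z=\omega''\ee\ee^\top+\frac{\omega'}r(I-\ee\ee^\top).
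\end{equation}
Set $z_1=\tr A$ and $z_2=\tr B-2d$. Subtracting the viscosity inequalities and using $v(x)>v(y)$, we get
\begin{equation}\label{Hupper}
H(z_2)-H(z_1)\le\omega'|f_x(x)-f_x(y)|+2K\sqrt{\varpi(r)}+Kr .
\end{equation}

For a lower bound, let $s=\sqrt{r|\omega''|/(d\,\omega')}$, which is at most $1$ for small $r$. Complete $\ee$ to an orthonormal basis with $\ee_2,\dots,\ee_d$. For $t\in\{0,s\}$, add the inequalities \eqref{matrix} for the pairs $((1+t)\ee,-\ee)$ and $((1+t)\ee_i,\ee_i)$:
\[
(1+t)^2\tr A-\tr B\le-4|\omega''|+(d-1)t^2\frac{\omega'}r+d+8\le-3|\omega''|+d+8 .
\]
Choose $t=s$ if $z_1\ge0$ and $t=0$ otherwise. For large $N$ this yields
\[
z_2\ge z_1+s(1+z_1^+)+|\omega''| .
\]
On $[z_1,z_1+s(1+z_1^+)]$ we have $H'\ge c_0/(2(1+z_1^+))$ by \eqref{Hbounds}, and $H'\ge a$ everywhere. Therefore
\begin{equation}\label{Hlower}
H(z_2)-H(z_1)\ge\tfrac12c_0s+a|\omega''| .
\end{equation}
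If $a>0$, the first term on the right of \eqref{Hupper} is at most $2K\omega'\le a|\omega''|$ for large $N$. If $a=0$, it is at most $Kr\omega'\le K\omega(r)\le K\varpi(r)$. In both cases \eqref{Hupper} and \eqref{Hlower} imply
\begin{equation}\label{keyineq}
s\le C\big(\sqrt{\varpi(r)}+r\big).
\end{equation}

For $\omega_0=\sqrt r$ we have $s=(2d)^{-1/2}$, which contradicts \eqref{keyineq} as $r\to0$. Thus \eqref{doubling} holds, and taking $y=x_0$ shows that $v$ is locally $\frac12$-H\"older. As $R$ was arbitrary, we may now use $\varpi(r)=C\min\{\sqrt r,1\}$. For $\omega_0=2r-r^{5/4}$ we have $s\ge cr^{1/8}$, whereas \eqref{keyineq} gives $s\le Cr^{1/4}$. This is again a contradiction. Hence $v$ is locally Lipschitz.

The gradients of test functions at contact points are therefore locally bounded. Applying $G$ shows that $-C\le\Delta v\le C$ locally in the viscosity sense, and thus in distributions. So $v\in W^{2,q}_{\rm loc}$ for every $q<\infty$. In particular $v$ is $C^1$ and has a second-order Taylor expansion almost everywhere. At such points $\Delta v=G(\rho v+f_x\cdot v_x-f)$, and the right side is continuous.
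\end{proof}

\subsection{Verification}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Part (i) follows from Propositions~\ref{prop:constant}, \ref{prop:continuity} and~\ref{prop:regularity} and Lemma~\ref{lem:viscosity}.

Let $v\ge0$ be a solution whose feedback diffusion does not explode. Along that diffusion the relative entropy in \eqref{ito} vanishes. Dropping the terminal term and letting $n\to\infty$ gives
\begin{equation}\label{minimal}
V_\lambda(x)\le J(x,\pi^*)\le v(x).
\end{equation}
With $v=V_\lambda$, this proves that $\pi^*$ is optimal in the absence of explosion.

Conversely, let $\pi$ be optimal. By \eqref{DPP}, $J_{\tau_n}(x,\pi)=V_\lambda(x)$ for all $n$. So \eqref{ito} forces $\pi(t)=\mu_{\Delta V_\lambda(X(t))}$ for $dt\otimes d\PP$-almost every $(t,\omega)$. Thus $X$ is a non-exploding solution of \eqref{feedback}, and uniqueness in law gives (ii).

Under the hypothesis of (iii), $L_\beta\langle x\rangle^2\le C\langle x\rangle^2$ for all $\beta\in[0,1]$. Hence no feedback diffusion explodes, and \eqref{minimal} applies to every nonnegative solution.
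\end{proof}

Assumption~\ref{ass} enters only through the following lemma.

\begin{lemma}\label{lem:lyapunov}
Under Assumption~\ref{ass}, for each $k\ge1$ there are $\Phi_k\in C^2$ and constants $C,k'$ such that
\[
\Lambda^k\le\Phi_k\le C\Lambda^{k'},\qquad
L_\beta\Phi_k\le\tfrac\rho2\Phi_k\quad\text{for all }\beta\in[0,1].
\]
\end{lemma}

\begin{proof}
For a positive $C^2$ function $\Psi$ and $j\ge1$,
\[
L_\beta\Psi^j\le j\Psi^{j-1}Q,\qquad
Q:=(\Delta\Psi)^++(j-1)\frac{|\Psi_x|^2}\Psi-f_x\cdot\Psi_x .
\]
Under (A), take $\Psi=\langle x\rangle^2$ and $j$ so large that $\Lambda^k\le C\Psi^j$. Then $Q\le o(\Psi)$.

Under (B), take $\Psi=1+\varepsilon|x|^2+f$ and $j=k$. As $|x|\to\infty$,
\begin{gather*}
(\Delta\Psi)^+\le\delta|f_x|^2+o(\Psi),\qquad
\frac{|\Psi_x|^2}\Psi\le o(1)|f_x|^2+8\varepsilon,\\
-f_x\cdot\Psi_x\le-\frac{1+\delta}2|f_x|^2+\frac{2\varepsilon^2|x|^2}{1-\delta}.
\end{gather*}
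So $Q\le\big(2\varepsilon/(1-\delta)+o(1)\big)\Psi$. Choose $\varepsilon>0$ with $4k\varepsilon<\rho(1-\delta)$.

In both cases $L_\beta\Psi^j\le\frac\rho2\Psi^j$ outside a compact set independent of $\beta$. Take $\Phi_k=C_1(\Psi^j+C_2)$ with $C_1,C_2$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:verification}]
For every control defined up to explosion, Lemma~\ref{lem:lyapunov} shows that $e^{-\rho t/2}\Phi_k(X(t))$, stopped at $\tau_n$, is a supermartingale. This rules out explosion, so $\pi^*$ is admissible and optimal by Theorem~\ref{thm:general}. It also gives $\E f(X(t))\le e^{\rho t/2}\Phi_1(x)$. Using the uniform density, we get $0\le V_\lambda\le C\Phi_1$, so $V_\lambda$ satisfies \eqref{class}. Moreover, either $\tau_n=n$ or $\Lambda(X(\tau_n))\ge n^2$. Therefore
\begin{equation}\label{transversality}
\E\big[e^{-\rho\tau_n}\Lambda(X(\tau_n))^k\big]
\le\max\{e^{-\rho n/2},n^{-2}\}\,\Phi_{k+1}(x)\longrightarrow0 .
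\end{equation}

Now let $v$ be a solution satisfying \eqref{class}. By \eqref{ellipse} there is $\beta\in(a,1)$ with $\gamma^2<4\rho\theta(1-\beta\theta)$. With $p=1/(\beta\theta)>1$, this inequality reads $\beta(p\gamma/2)^2<(p-1)\rho$. So we can choose $\kappa>p\gamma/2$ such that
\begin{equation}\label{integrable}
\beta\kappa^2<(p-1)\rho,\qquad \int(v^+)^pe^{-f/\beta-2\kappa|x|}\,dx<\infty .
\end{equation}
Take a density $\mu$ with mean $\beta$ and $\cE(\mu)<\infty$. By \eqref{gibbs} and \eqref{HJB},
\begin{equation}\label{subsolution}
L_{\beta(\mu)}v\ge\rho v-f-\cE(\mu).
\end{equation}
For large $C$, the function $w=v-C\Phi_1$ thus satisfies
\[
L_\beta w-\rho w\ge\tfrac12C\rho\,\Phi_1-f-\cE(\mu)\ge0 .
\]
Since $w^+\le v^+$, Lemma~\ref{lem:liouville} gives $v\le C\Phi_1$. Together with the lower bound in \eqref{class}, this bounds $|v|$ by a multiple of a power of $\Lambda$. By \eqref{transversality} and monotone convergence we may let $n\to\infty$ in \eqref{ito}. We obtain \eqref{gap} with $v$ in place of $V_\lambda$. Thus $J(x,\pi)\ge v(x)$ for all $\pi$, with equality for the feedback control of $v$. Hence $v=V_\lambda$.

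Finally, let $a=0$ and $f(x)\to\infty$. The upper bound in \eqref{class} was used only to obtain \eqref{integrable}. We show that \emph{every} solution satisfies \eqref{integrable} with $\beta=\frac12$, $p=2$ and $\kappa=\sqrt\rho$. To do so we let the temperature be a function of $f$, as in \cite{FQG}, but make it vanish at a high level of $f$.

For $n\ge1$, the function $q=(1-f/n)^+$ has compact support. Where $q>0$, apply \eqref{subsolution} pointwise with the uniform density on $[0,q]$. With $g=f+\lambda\ln(1/q)$, this gives
\[
\dv(q^{2n}v_x)=2q^{2n-1}L_{q/2}v\ge2q^{2n-1}(\rho v-g).
\]
Use \eqref{energy} with $m=q^{2n}$, $p=2$ and $\eta=e^{-\sqrt\rho|x|}$. As $q\le1$, we find
$\rho\int q^{2n-1}(v^+)^2\eta^2\le2\int q^{2n-1}gv^+\eta^2$. Hence
\[
\int q^{2n-1}(v^+)^2\eta^2\le\frac4{\rho^2}\int q^{2n-1}g^2\eta^2
\le\frac8{\rho^2}\int\big(e^{-f}f^2+\lambda^2q\ln^2q\big)\eta^2\le C,
\]
with $C$ independent of $n$. Since $q^{2n-1}\to e^{-2f}$, Fatou's lemma gives \eqref{integrable}.
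\end{proof}

\begin{remark}[Linear growth and large discount rates]\label{rem:linear}
Suppose instead that $f\le C\langle x\rangle^k$, $x\cdot f_x\ge-(B+o(1))|x|^2$ and $\rho>kB$, where $k,B>0$. Choose $k'>k$ and $\rho'$ with $k'B<\rho'<\rho$. For $j\in\{k,k'\}$ and large $C$, the function $\Phi=C+\langle x\rangle^j$ satisfies $L_\beta\Phi\le\rho'\Phi$. Using these two functions in place of $\Phi_1$ and $\Phi_{k+1}$, the same proof yields Theorem~\ref{thm:verification} with the lower bound $v\ge-C\langle x\rangle^k$. For the present problem, this contains the uniqueness assertion of \cite[Theorem 2.1(i)]{WZ}.
\end{remark}

\section{Sharpness and Counterexamples}\label{sec:examples}

We now test each hypothesis of Section~\ref{sec:control}.

\begin{theorem}\label{thm:sharp}
In {\rm(i)--(iv)}, let $d=1$, and let $\rho,\lambda>0$ and $a\in[0,1)$ be arbitrary.
\begin{itemize}
\item[(i)] For every $\varepsilon>0$ and $f(x)=\sin^2(\varepsilon x^2)$, equation \eqref{HJB} has infinitely many negative smooth solutions of polynomial growth.
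\item[(ii)] Suppose that $N(r)/r^k\to\infty$ as $r\to\infty$, for every $k$. There is a bounded smooth $f\ge0$ with $f'=o(|x|)$ for which \eqref{HJB} has a negative solution satisfying $v(x)\ge-N(|x|)$ for large $|x|$.
\item[(iii)] For every $\varepsilon>0$ there is a bounded smooth $f\ge0$ with $|f'|\le C\langle x\rangle^{1+\varepsilon}$ for which no initial point admits an optimal control.
\item[(iv)] Let $a>0$, $1/(2a)\le\theta<1/a$ and $\gamma=2\sqrt{\rho\theta(1-a\theta)}$. There is a smooth $f\ge0$ with bounded derivative for which a solution other than $V_\lambda$ satisfies \eqref{class}.
\item[(v)] Let $a=0$, $d\ge4$ and $0<\alpha<1$. There are $\rho,\lambda>0$ and $f\ge0$, with bounded and $\alpha$-H\"older gradient, for which $V_\lambda$ is discontinuous.
\end{itemize}
\end{theorem}

In (i), $|f'|\le2\varepsilon|x|$ and $|f''|\le2\varepsilon+8\varepsilon^2x^2$. So neither $o(\cdot)$ in Assumption~\ref{ass} can be replaced by a small constant multiple. Part (ii) shows that the polynomial lower bound in \eqref{class} cannot be relaxed, and (iii) shows that the exponent $2$ in Theorem~\ref{thm:general}(iii) cannot be raised. By (iv), equality cannot be allowed in \eqref{ellipse}. The classes with $\theta<1/(2a)$ are contained in those with $\theta=1/(2a)$, so (iv) covers the relevant range. Part (v) explains the Lipschitz condition in \eqref{standing}.

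\subsection{Oscillating landscapes}

Fix two densities with finite entropy and different means. Write the reciprocals of these means as $b\pm\delta$, with $\delta>0$, and let $E_0$ bound both values of $\cE$. By \eqref{subsolution}, every solution satisfies, for both signs,
\begin{equation}\label{ratchet}
v''\ge(b\pm\delta)(\rho v+f'v'-f-E_0).
\end{equation}
Choosing the sign according to the slope of $f$ is the analytic form of the effect in \cite{But,Lan}. We write $T(s,t)=\int_s^t|f'(u)|\,du$.

\begin{proof}[Proof of (i) and (ii)]
Let $f=\sin^2\varphi$, where $\varphi$ is smooth and even, and $\varphi(x)/x$ is positive and nondecreasing on $(0,\infty)$. For $A>0$, solve
\[
v''=G(\rho v+f'v'-f),\qquad v(0)=-A,\quad v'(0)=0 .
\]
The maximal solution is even. Since $H(0)\ge0$, we have $v''<0$ wherever $v<0$ and $v'=0$. Therefore $v<0$ and $v'\le0$ for $x\ge0$, as long as the solution exists.

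Put $y=(1+E_0)/\rho-v$ and $q=y'/y\ge0$. By \eqref{ratchet}, $y''\le(b\pm\delta)(\rho y+f'y')$, so
\[
q'\le(b+\delta)\rho+(bf'-\delta|f'|)q,\qquad q(0)=0 .
\]
For $0<s<x$,
\[
T(s,x)\ge\frac2\pi\big(\varphi(x)-\varphi(s)\big)-1\ge\frac{2\varphi(x)}{\pi x}(x-s)-1 .
\]
As $f$ is bounded, Gronwall's inequality gives
\[
q(x)\le C\int_0^xe^{-\delta T(s,x)}\,ds\le\frac{Cx}{\varphi(x)} .
\]
The first inequality bounds $y$ and $y'$ on bounded intervals, so the solution is global. For $\varphi=\varepsilon x^2$, the second gives $(\ln y)'\le C/x$. This proves (i).

For (ii), note that $\ln N(x)/\ln x\to\infty$. Choose a smooth even function $l\ge1$ that increases to infinity on $[0,\infty)$ so slowly that $xl'\le l$ and $l(x)\ln x=o(\ln N(x))$. Take $\varphi=x^2/l$. Then $\varphi(x)/x$ is nondecreasing and $|f'|\le2|x|/l=o(|x|)$. Moreover, $\ln y(x)\le C+Cl(x)\ln x\le\ln N(x)$ for large $x$.
\end{proof}

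\begin{proof}[Proof of (iii)]
Let
\[
f(x)=\langle x\rangle^{-\varepsilon/2}\big(2+\sin\langle x\rangle^{2+3\varepsilon/2}\big),
\qquad u=V_\lambda-H(0)/\rho .
\]
Then $|f'|\le C\langle x\rangle^{1+\varepsilon}$. The function $u$ is even, nonnegative and bounded, and it is smooth by Theorem~\ref{thm:general}. We first show that it decays at infinity.

Let $x$ be large. In $[x-1,x+1]$, consecutive extrema of the sine factor are at most $Cx^{-1-3\varepsilon/2}$ apart, and $f$ changes by at least $x^{-\varepsilon/2}$ between them. Hence
\[
T(s,t)\ge cx^{1+\varepsilon}(t-s)-2,\qquad x-1\le s\le t\le x+1 .
\]
By \eqref{ratchet}, $P=e^{-bf}u'$ satisfies $P'\ge\pm\delta|f'|P-C$ for both signs. The mean value theorem gives $s\in[x-1,x-\frac12]$ and $t\in[x+\frac12,x+1]$ at which $|P|\le C$. Integrating the two inequalities, we find
\[
e^{-\delta T(s,x)}P(s)-C\int_s^xe^{-\delta T(r,x)}\,dr
\le P(x)\le
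e^{-\delta T(x,t)}P(t)+C\int_x^te^{-\delta T(x,r)}\,dr .
\]
Thus $|u'(x)|\le Cx^{-1-\varepsilon}$, and $u$ has a limit at infinity.

For the uniform density, with mean $\bar\beta$, inequality \eqref{subsolution} reads
\[
\bar\beta\,\big(e^{-f/\bar\beta}u'\big)'\ge e^{-f/\bar\beta}(\rho u-f).
\]
Since $f\to0$, a positive limit of $u$ would force $u'\to\infty$. So the limit is zero. It follows that $u\le C\langle x\rangle^{-\varepsilon}$, and hence $f\ge c_1\sqrt u$ for some $c_1>0$.

Let $L^*$ be the generator of \eqref{feedback} for $v=V_\lambda$. Concavity gives $zH'(z)\le H(z)-H(0)$, so $L^*u\le\rho u-f$. At a zero of $u$ this would yield $0\le L^*u<0$. Thus $u>0$, and
\[
L^*\sqrt u\le\frac{L^*u}{2\sqrt u}\le\frac\rho2\sqrt u-\frac{c_1}2 .
\]
If there is no explosion from $x$, It\^o's formula for $e^{-\rho t/2}\sqrt{u(X^*(t))}$ gives $\sqrt{u(x)}\ge c_1/\rho$. This fails for large $|x|$. The diffusion leaves every bounded interval, so by the strong Markov property it explodes with positive probability from every point. Theorem~\ref{thm:general}(ii) completes the proof.
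\end{proof}

\subsection{The critical upper bound}

\begin{proof}[Proof of (iv)]
Set $\nu=\sqrt{\rho\theta/(1-a\theta)}$ and $K=a\nu-\rho/\nu$. Then $K\ge0$ and $\nu=\theta K+\gamma$. Take $f=K\langle x\rangle$, for which $V_\lambda$ is even. Since $1\le G'\le1/a$, equation \eqref{HJB} has a global even solution $v$ with $v(0)=V_\lambda(0)+1$.

The difference $w=v-V_\lambda$ satisfies $w''=g(x)(\rho w+f'w')$ with $1\le g\le1/a$. On $[0,\infty)$ we therefore have $w>0$, $w'\ge0$ and $aw''\le\rho w+Kw'$. The function $y=aw'+(\rho/\nu)w$ then satisfies $y'\le\nu y$. Hence
\[
0<w\le Ce^{\nu|x|}\le Ce^{\theta f+\gamma|x|}.
\]
As $V_\lambda$ is nonnegative and has polynomial growth, $v$ satisfies \eqref{class}.
\end{proof}

\subsection{A discontinuous value function}

We hide the only descending path inside a Lebesgue thorn, a classical example of a set that Brownian motion started at its tip does not enter immediately.

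\begin{proof}[Proof of (v)]
Write $x=(s,y)\in\R\times\R^{d-1}$. Fix $1<m<2/(1+\alpha)$ and put $k=m(1+\alpha)<2$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Let $g:(0,\infty)\to[0,1]$ be smooth, with $g(s)=s^k$ near $0$, $g'>0$ on $(0,1)$, $g(1)=1$ and $g=0$ on $[2,\infty)$. Define
\[
f(s,y)=1-g(s)\chi(|y|/s^m)\quad(s>0),\qquad f(s,y)=1\quad(s\le0).
\]
Then $f$ is smooth away from the origin and equals $1$ outside $S=\{0\le s\le2,\ |y|\le2s^m\}$. For small $s>0$ we have $|f_x|\le Cs^{m\alpha}$ and $|f_{xx}|\le Cs^{m(\alpha-1)}$. Given two points with larger first coordinate $s$, use the first bound if their distance exceeds $s^m/2$, and the second otherwise. This shows that $f_x$ is $\alpha$-H\"older.

\emph{Starting outside $S$.} The part of $S$ with $2^{-j-1}\le s\le2^{-j}$ is covered by $O(2^{j(m-1)})$ balls of radius $O(2^{-jm})$. Brownian motion from the origin hits each with probability $O(2^{-j(m-1)(d-2)})$. Since $d\ge4$, the Borel--Cantelli lemma shows that it avoids $S$ on an initial open time interval. The set $S$ is compact with connected complement, so by transience the motion avoids $S$ at all positive times with some probability $p_0>0$. By the strong Markov property, every sphere around the origin contains a point $x\notin S$ from which Brownian motion avoids $S$ with probability at least $p_0$. Under any control, $X$ is a time-changed Brownian motion until it hits $S$. So $\rho V_\lambda(x)\ge p_0$ at these points, for all $\rho$ and $\lambda$.

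\emph{Starting on the axis.} Since $k<2$, the equation $\xi'=g'(\xi)$ has a solution with $\xi(0)=0$ that increases to $1$ and equals $ct^{1/(2-k)}$ for small $t$. Let $\Gamma(t)=(\xi(t),0)$, so that $f(\Gamma(t))$ decreases to $0$. Choose $\rho$ and then $T$ such that
\[
\rho\int_0^\infty e^{-\rho t}f(\Gamma(t))\,dt<\frac{p_0}8,\qquad e^{-\rho T}<\frac{p_0}8 .
\]
For $0<t\le T+1$, on the ball of radius $\xi(t)^m/4$ around $\Gamma(t)$ we have $f=1-g(s)$ and $|f_{xx}|\le C_1/t$. Fix $N\ge\max\{2C_1,m/(2-k)\}$. Then this radius is at least $c_2t^N$ for some $c_2>0$.

Start from $\Gamma(t_0)$ with $0<t_0\le1$. For $t>0$, let $\pi(t)$ be uniform on $[0,\varepsilon^2(t\wedge1)^{2N}]$, where $0<\varepsilon<1$. The state equation has bounded continuous coefficients, so it has a weak solution. By integration by parts, its noise term is bounded on $[0,T]$ by $2\varepsilon t^NW^*$, where $W^*=\sup_{[0,T]}|W|$. Let $D(t)=|X(t)-\Gamma(t_0+t)|$. As long as $D(t)\le c_2(t_0+t)^N$,
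\[
D(t)\le\int_0^t\frac{C_1D(r)}{t_0+r}\,dr+2\varepsilon t^NW^* .
\]
Dividing by $(t_0+t)^N$ and taking suprema gives $D(t)\le4\varepsilon W^*(t_0+t)^N$, because $C_1/N\le\frac12$. On the event $4\varepsilon W^*<c_2$ this bound therefore holds on all of $[0,T]$. So $\sup_{[0,T]}D\to0$ in probability as $\varepsilon\to0$, uniformly in $t_0$.

Fix $\varepsilon$ so small that $\rho\,\E\int_0^\infty e^{-\rho t}f(X(t))\,dt\le3p_0/8$ for every $t_0$. The entropy cost of $\pi$ is $\lambda$ times a finite constant independent of $t_0$. For small $\lambda$ we thus have $\rho V_\lambda(\Gamma(t_0))\le p_0/2$ for all $t_0\in(0,1]$. Hence $V_\lambda$ is discontinuous at the origin.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The HJB equation for temperature control is valid with no growth restriction on the objective, and explosion is the only obstruction to the optimality of its truncated exponential feedback. Selecting the value function among the solutions does require a condition at infinity. We have given one that is sharp in terms of growth and is independent of the discount rate. It is sufficient but is not claimed to be necessary for an individual $f$. In particular, we do not know whether Theorem~\ref{thm:verification} holds for every nonnegative polynomial.

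\begin{thebibliography}{99}

\bibitem{But} M.~B\"uttiker, \emph{Transport as a consequence of state-dependent diffusion}, Z. Phys. B, 68 (1987), pp.~161--167.

\bibitem{CIL} M.~G. Crandall, H.~Ishii, and P.-L. Lions, \emph{User's guide to viscosity solutions of second order partial differential equations}, Bull. Amer. Math. Soc., 27 (1992), pp.~1--67.

\bibitem{ET} N.~El Karoui and X.~Tan, \emph{Capacities, measurable selection and dynamic programming. Part II: Application in stochastic control problems}, arXiv:1310.3364.

\bibitem{FQG} H.~Fang, M.~Qian, and G.~Gong, \emph{An improved annealing method and its large-time behavior}, Stochastic Process. Appl., 71 (1997), pp.~55--74.

\bibitem{GXZ} X.~Gao, Z.~Q. Xu, and X.~Y. Zhou, \emph{State-dependent temperature control for Langevin diffusions}, SIAM J. Control Optim., 60 (2022); arXiv:2011.07456.

\bibitem{GT} D.~Gilbarg and N.~S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, 1983.

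\bibitem{GGZ} R.~Gu, G.~Guo, and K.~S. Zhang, \emph{Semi-discrete quadratic Wasserstein energy and state-dependent Langevin exploration}, arXiv:2609.03405.

\bibitem{IL} H.~Ishii and P.-L. Lions, \emph{Viscosity solutions of fully nonlinear second-order elliptic partial differential equations}, J. Differential Equations, 83 (1990), pp.~26--78.

\bibitem{Kha} R.~Khasminskii, \emph{Stochastic Stability of Differential Equations}, 2nd ed., Springer, 2012.

\bibitem{Lan} R.~Landauer, \emph{Motion out of noisy states}, J. Stat. Phys., 53 (1988), pp.~233--248.

\bibitem{LR} T.~Lindvall and L.~C.~G. Rogers, \emph{Coupling of multidimensional diffusions by reflection}, Ann. Probab., 14 (1986), pp.~860--872.

\bibitem{SV} D.~W. Stroock and S.~R.~S. Varadhan, \emph{Multidimensional Diffusion Processes}, Springer, 1979.

\bibitem{TZZ} W.~Tang, Y.~P. Zhang, and X.~Y. Zhou, \emph{Exploratory HJB equations and their convergence}, SIAM J. Control Optim., 60 (2022); arXiv:2109.10269.

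\bibitem{TWZ} H.~V. Tran, Z.~Wang, and Y.~P. Zhang, \emph{Policy iteration for exploratory Hamilton--Jacobi--Bellman equations}, arXiv:2406.00612.

\bibitem{WZZ} H.~Wang, T.~Zariphopoulou, and X.~Y. Zhou, \emph{Reinforcement learning in continuous time and space: A stochastic control approach}, J. Mach. Learn. Res., 21 (2020).

\bibitem{WLWZ} T.~Wang, X.~Li, G.~Wang, and Z.~Zhang, \emph{State-dependent temperature control in Langevin diffusions using numerical exploratory Hamiltonian-Jacobi-Bellman equations}, arXiv:2603.17934.

\bibitem{WZ} Z.~Wang and Z.~Zhou, \emph{Infinite-horizon policy iteration for controlled diffusions with unbounded coefficients}, arXiv:2612.43583.

\bibitem{Yau} S.-T. Yau, \emph{Some function-theoretic properties of complete Riemannian manifold and their applications to geometry}, Indiana Univ. Math. J., 25 (1976), pp.~659--670.

\end{thebibliography}

\end{document}
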